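# A blessing of dimension for control charts based on Archimedean copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copulas were introduced into control charts based on density level sets in order to escape the curse of dimension. We determine the effect of the dimension $d$ for Archimedean copulas with an unknown completely monotone generator and unknown margins of smoothness $s$. The loss is the in-control probability that the chart disagrees with the minimum volume tolerance region. We assume a regular generator and a non-degenerate control limit. For a learning sample of order $n$ and every $d\ge A(\log n)^3$, the minimax risk is of order $n^{-1/2}+d^{-1/2}n^{-s/(2s+1)}$ when the frailty has a smooth density (Clayton, Gumbel). It is of order $n^{-s/(2s+1)}$ when the frailty is a lattice variable (Frank). Thus additional variables cost nothing in the second case, and in the first they bring the risk down to the parametric rate. There is no upper limit on $d$, although the distribution cannot be estimated consistently in total variation when $d\gg n^{2s/(2s+1)}$.

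*Keywords:* Multivariate control chart; Archimedean copula; Level sets; High dimension; Minimax rate

## 1. Introduction

A multivariate control chart raises an alarm when a new observation falls outside a tolerance region learned from in-control data. For a given false alarm rate, the region of smallest volume is a level set of the in-control density. Hotelling's rule estimates this set for Gaussian data. For other distributions, Baíllo and Cuevas (2006) and Cadre et al. (2013) use level sets of a density estimator.

Verdier (2013) proposed to build this estimator from a copula and univariate margins, on the ground that the chart then escapes the curse of dimension. His theorem shows that the control limit is consistent in fixed dimension when the density estimator is uniformly consistent. It leaves open the question that motivated the method: how large must the learning sample be when many characteristics are monitored?

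Without structure, a regular level set of an $s$-smooth density is estimable at the rate $n^{-s/(2s+d)}$. We refer to Tsybakov (1997) and Rigollet and Vert (2009) for this theory, and to Lei et al. (2013) and Ohn (2026) for regions with prescribed coverage. Liebscher (2005) and Nagler and Czado (2016) obtain copula-based density estimators whose exponents are free of $d$, but $d$ is fixed in their results. Nascimento et al. (2026) study run lengths of a parametric version of Verdier's chart, with simulations up to $d=20$. In high dimension, Gao et al. (2025) compete with the best ball, up to a volume factor that grows with $d$. Gains from a large dimension are known for other targets, such as a copula parameter with known margins (Hofert et al., 2011, by simulation) and the density of a latent factor (Chakraborty and Dunson, 2026).

This paper gives the minimax rate for the tolerance region, jointly in $n$ and $d$. The copula is Archimedean, as are the Clayton and Frank families presented by Verdier, but no parametric form is assumed for the generator or the margins. Under the regularity and non-degeneracy assumptions of Section 4, and for $d\ge A(\log n)^3$, the rate is

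$$r_{n,d}=\begin{cases} n^{-1/2}+d^{-1/2}\,n^{-s/(2s+1)} & \text{for a continuous frailty},\\ n^{-s/(2s+1)} & \text{for a lattice frailty}.\end{cases}\tag{1}$$

The required sample size therefore does not grow with $d$. With a continuous frailty and $s=2$, the rate $n^{-1/2}$ is reached as soon as $d\ge n^{1/5}$, although each variable brings its own unknown function. Knowing the copula does not improve these rates. To our knowledge, no minimax rate that improves with the dimension was known for nonparametric density level sets.

The reason is as follows. Each log-margin is estimated with an error of order $\varepsilon=n^{-s/(2s+1)}$, and the sum of these errors fluctuates by $\sqrt d\,\varepsilon$. Near the control limit, the log-density of an observation is spread over a range of order $d$ if the frailty is continuous, and of order $\sqrt d$ if it is discrete. The nonparametric term in (1) is the ratio of the fluctuation to the spread.

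Section 2 defines the loss and the calibration. Section 3 constructs the estimator. The results are stated in Section 4 and their assumptions are illustrated in Section 5. The proofs are in the appendices.

## 2. Control charts and their probability of disagreement

Let $X=(X^{(1)},\dots,X^{(d)})$ have law $H$, density $h$, marginal distribution functions $F_j$ and marginal densities $f_j$. Fix $\alpha\in(0,1)$. The target is

$$D=\{x:h(x)\ge c_\alpha\},\qquad H(D)=1-\alpha .\tag{2}$$

We write $S=\log h(X)$ and $t=\log c_\alpha$.

The loss of a region $\hat D$ is $H(\hat D\triangle D)$, the probability that the chart and the ideal chart take different decisions on an in-control observation. It bounds the error on the false alarm rate given the learning sample. For an out-of-control law $H_1$, the two detection probabilities differ by at most $\|dH_1/dH\|_{L^2(H)}H(\hat D\triangle D)^{1/2}$, whenever this norm is finite.

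The learning sample consists of $6n$ independent observations from $H$, divided into six blocks of size $n\ge\max(3,1/\alpha)$. The first five blocks give a score $\hat S$ on $\mathbb R^d$. We order points by their score, and break ties by their first coordinate. The region $\hat D$ consists of the points that are not below the $\lfloor\alpha(n+1)\rfloor$-th smallest observation of the sixth block.

This calibration is classical (Tukey, 1947; see also Lei et al., 2013). We use it in place of simulation from the fitted density because it needs $\log h$ only up to an additive constant.

## 3. Estimation of $\log h$ under an Archimedean copula

We start from the following representation.

**Theorem 1** (Marshall and Olkin, 1988). *Let $V$ be a positive random variable, $\psi(r)=Ee^{-rV}$ and $\varphi=\psi^{-1}$. Let $\xi_1,\dots,\xi_d$ be independent standard exponential variables, independent of $V$. Then $(\psi(\xi_j/V))_{j\le d}$ has distribution function $\psi\{\varphi(u_1)+\dots+\varphi(u_d)\}$.*

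We assume that $X$ has this copula. The variable $V$ is the frailty, and $W=\log V$. Rescaling $V$ leaves the copula unchanged, so we impose $\varphi(1/2)=1$. Fix an integer $s\ge1$ and a constant $L\ge1$. Two cases are considered.

* **Case (C).** $W$ has a density $p$, and $p$ and its first $4s$ derivatives are bounded by $L$.
* **Case (D).** $V$ takes its values in $\{v_0,2v_0,\dots\}$ for an unknown $v_0=e^{w_0}$, and $P(V=v_0)\ge1/L$.

We work on the logistic scale $u=\sigma(z)=1/(1+e^{-z})$. Put

$$T(z)=\varphi(\sigma(z)),\qquad \chi=-(\log T)',\qquad G=\log|\varphi'\circ\sigma|=\log T+\log\chi-\log\sigma',$$

$$J_j=\log f_j\circ F_j^{-1}\circ\sigma,\qquad \ell_j=G+J_j .$$

The variables $Z_j=\sigma^{-1}(F_j(X^{(j)}))$ are standard logistic, and $T_j:=T(Z_j)=\xi_j/V$. Let

$$R=\sum_jT_j,\qquad \Gamma=\sum_j\xi_j,\qquad Y=\log(d/R)=W-\log(\Gamma/d).$$

Given $V$, the coordinates of $X$ are independent. Their conditional log-densities, evaluated at $X$, are

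$$\zeta_j=W-\xi_j+\ell_j(Z_j).$$

Integrating over $V$ gives, with $q(x)=e^x-1-x$,

$$S=dY-d+\Psi(Y)+\sum_j\ell_j(Z_j),\qquad \Psi(y)=\log Ee^{-d\,q(W-y)}\le0 .\tag{3}$$

The density of $\log(\Gamma/d)$ is $e^{-dq}/I_d$, where $I_d=\int e^{-dq}\asymp d^{-1/2}$. Hence $Y$ has density $p_d=e^{\Psi}/I_d$.

Each term of (3) is now estimated. We fix a smooth kernel $k$, supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,4s$. We set

$$\gamma=\frac1{4s+2},\qquad z_n=(1-\gamma)\log n,\qquad N(z)=\frac n{\cosh z}.$$

### 3.1. Generator adjustment

Let $H_{12}$ be the distribution function of the first two coordinates. Genest and Rivest (1993) showed that

$$K(u):=P\{H_{12}(X^{(1)},X^{(2)})\le u\}=u-\frac{\varphi(u)}{\varphi'(u)}=u+\frac{u(1-u)}{\chi(z)} .$$

We use a split-sample form of their estimator. Let $\hat H_{12}$ be the empirical version of $H_{12}$ in block 1. Let $\hat K$ be the empirical distribution function of the values of $\hat H_{12}$ on block 2. For $|z|\le z_n$ and $u=\sigma(z)$, define

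$$\frac1{\hat\chi(z)}=\max\Big\{\frac{\hat K(u)-u}{u(1-u)},\frac1L\Big\},\qquad \log\hat T(z)=-\int_0^z\hat\chi,\qquad \hat G=\log\hat T+\log\hat\chi-\log\sigma' .$$

### 3.2. Adjustment of the margins

Let $\hat F_j$ be the empirical distribution function of coordinate $j$ in block 3. We define $\hat Z_j$ as $\sigma^{-1}(\hat F_j(X^{(j)}))$, clipped to $[-z_n,z_n]$.

Let $X_{(1)}<\dots<X_{(n)}$ be the ordered values of coordinate $j$ in block 4. For $i=1,\dots,n-1$, put $\tilde J_j(z)=-\log(X_{(i+1)}-X_{(i)})$ on the cell where $i-1<(n-1)\sigma(z)\le i$. These log-spacings are smoothed with a variable bandwidth:

$$\hat J_j(z)=\int k(x)\,\tilde J_j(z+b(z)x)\,dx,\qquad b(z)=\{1+N(z)\}^{-1/(2s+1)} .$$

We set $\hat\ell_j=\hat G+\hat J_j$, $\hat R=\sum_j\hat T(\hat Z_j)$ and $\hat Y=\log(d/\hat R)$.

### 3.3. Estimation of $\Psi$ and the score

Let $\hat Y_1,\dots,\hat Y_n$ be the values of $\hat Y$ on block 5.

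In case (C), let $\hat p$ be their kernel density estimator, with kernel $k$ and bandwidth $b_0=n^{-\gamma/2}$. We define $\hat\Psi$ as $\log I_d$ plus the logarithm of $\hat p$ clipped to $[1/d,d]$.

In case (D), let $\tilde y$ be their empirical quantile of order $1/(2L)$. Let $\hat w_0$ be the mean of the $\hat Y_i$ lying within $1/4$ of $\tilde y$, plus the known constant $E\log(\Gamma/d)$. We define

$$\hat\Psi(y)=-d\min_{m\in\{1,2,\dots\}}q(\hat w_0+\log m-y).$$

In both cases the score is

$$\hat S=d\hat Y-d+\hat\Psi(\hat Y)+\sum_j\hat\ell_j(\hat Z_j).$$

## 4. Properties

**Assumption 1.** The frailty satisfies (C) or (D). For all $z$, $\{L(1+|z|)\}^{-1}\le\chi(z)\le L$. The derivatives of $G$ of orders $1,\dots,s$ are bounded by $L$.

**Assumption 2.** Each $f_j$ is positive and continuous on an open interval and vanishes outside it. Each $J_j$ is of class $C^s$, with derivatives of orders $1,\dots,s$ bounded by $L$.

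The last assumption replaces the usual condition that the gradient of $h$ does not vanish on the contour. It concerns a function of one variable, the opposite of the mean conditional entropy:

$$g(w)=w-1+\frac1d\sum_jE\,\ell_j\big(T^{-1}(\xi_je^{-w})\big),\qquad\text{so that}\qquad d\,g(W)=\sum_jE(\zeta_j\mid W).$$

Fix $\kappa\in(0,1)$. We call $w$ *critical* if $|g(w)-t/d|<\kappa$. Here $w$ ranges over $\mathbb R$ in case (C), and over the atoms of $W$ in case (D).

**Assumption 3.** A level $c_\alpha$ satisfying (2) exists, and every critical $w$ satisfies $|g'(w)|\ge\kappa$. In case (C), every critical $w$ also satisfies $p(w)\ge\kappa$. In case (D), there is at most one critical $w$, and it satisfies $P(W=w)\ge\kappa$.

For each of the two cases, let $\mathcal P_d(s,L,\kappa)$ be the set of laws satisfying Assumptions 1–3, and let $r_{n,d}$ be the corresponding rate in (1).

**Theorem 2.** *There are constants $C,c>0$, depending only on $s,L,\kappa,\alpha$ and the kernel, such that for all $n\ge\max(3,1/\alpha)$ and all $d\ge2$,*

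$$\sup_{H\in\mathcal P_d(s,L,\kappa)}E\,H(\hat D\triangle D)\le C\big\{r_{n,d}+\exp(-c\,d^{1/3})\big\}.$$

*For every $H$ with continuous margins, inside the model or not, the false alarm probability of $\hat D$ is $\lfloor\alpha(n+1)\rfloor/(n+1)$.*

The rate cannot be improved, even when the copula is known.

**Theorem 3.** *Fix a generator $\varphi$ satisfying Assumption 1. In case (C), suppose that $p>0$ and $\int p'^2/p<\infty$. In case (D), suppose that $\alpha\ne P(V\le mv_0)$ for every integer $m$. Take $L$ large enough and $\kappa$ small enough, and let $\mathcal P_d^\varphi$ be the set of laws in $\mathcal P_d(s,L,\kappa)$ with generator $\varphi$.*

1. *There are $c,n_0,d_0>0$ such that, for $n\ge n_0$ and $d\ge d_0$, every region $\tilde D$ built from the learning sample satisfies*
$$\sup_{H\in\mathcal P_d^\varphi}E\,H(\tilde D\triangle D)\ge c\,r_{n,d}.$$
2. *If $n\to\infty$ and $d\,n^{-2s/(2s+1)}\to\infty$, every estimator $\tilde H$ of $H$ satisfies*
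$$\liminf\ \sup_{H\in\mathcal P_d^\varphi}E\,d_{TV}(\tilde H,H)\ge1/2 .$$

If $A$ is large and $d\ge A(\log n)^3$, the exponential term in Theorem 2 is at most $n^{-1/2}$. This gives the main result.

**Corollary 4.** *Let $\varphi$, $L$ and $\kappa$ be as in Theorem 3. There is a constant $A$ such that, for large $n$ and uniformly in $d\ge A(\log n)^3$, the minimax risks over $\mathcal P_d(s,L,\kappa)$ and over $\mathcal P_d^\varphi$ are both of order $r_{n,d}$. The chart $\hat D$ attains this order.*

Theorems 2 and 3 are proved in Appendices A and B.

## 5. Examples

### 5.1. Copulas

The following expressions give the conditions on $\chi$ and $G$ in Assumption 1, for every $s$.

| Family | $\chi$ | $G$, up to a constant | Frailty | Case |
|---|---|---|---|---|
| Clayton, $\theta>0$ | $\theta(1-u)/(1-u^\theta)$ | $-(\theta+1)\log u$ | Gamma | (C) |
| Gumbel, $\theta>1$ | $\theta(1-u)/\log(1/u)$ | $(\theta-1)\log\log(1/u)-\log u$ | positive stable | (C) |
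| Frank, $\theta>0$ | $\asymp(1-u)/\log(1/u)$ | $-\log(e^{\theta u}-1)$ | logarithmic | (D) |

For the Clayton family, $W$ is log-Gamma. For the Gumbel family, $W$ is a multiple of a log-exponential variable plus an independent term (Kanter, 1975). In both cases $p$ is positive, has bounded derivatives of all orders and has finite Fisher information. The Clayton and Frank families thus have different minimax rates.

### 5.2. Margins

Since $J_j'=F_j(1-F_j)f_j'/f_j^2$, Assumption 2 with $s=1$ is the condition of Csörgő and Révész (1978). It holds for every $s$ for the normal, log-normal, Gamma, Student and Fisher laws. It does not restrict locations or scales.

For Assumption 3, first note that $c_\alpha$ exists whenever $V$ is not constant. Indeed, $\partial S/\partial T_1$ is then strictly increasing in $T_2$, so the level surfaces of $S$ are null sets. Moreover, $S/d-g(W)\to0$ in probability as $d\to\infty$, uniformly under Assumptions 1 and 2, by (A.3) and (A.4) below.

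Suppose that the margins are identical, so that $g$ does not depend on $d$, and that $g(W)$ has a unique $\alpha$-quantile $g_\alpha$. Then $t/d\to g_\alpha$. For the three families above, Assumption 3 holds for all large $d$, with a fixed $\kappa$, if $g_\alpha$ is a regular value of $g$ and is not a limit point of $g$ at $\pm\infty$. In case (D), only one atom may satisfy $g(w)=g_\alpha$.

The margins need not be identical. Take a Clayton or Frank copula and any margins satisfying Assumption 2 with nonincreasing hazard rates, that is $J_j'\le-\sigma$. The derivative $g'(w)$ is an average of the functions $(\chi+G'+J_j')/\chi$. The function $\chi+G'-\sigma$ is the derivative in $z$ of

$$-\log\int_0^1\frac{|\varphi'(1-x(1-u))|}{|\varphi'(u)|}\,dx ,$$

and it is negative because $|\varphi'|$ is decreasing and log-convex. So $g'$ lies below a negative continuous function that depends only on the copula. Assumption 3 then holds for large $d$, uniformly over these margins. This is true for every $\alpha$ in the Clayton case, and for every $\alpha$ other than the numbers $P(V>mv_0)$ in the Frank case.

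## 6. Conclusion

Under Assumptions 1–3, a copula control chart can be learned from a sample whose size does not grow with the number of monitored variables. This remains true in dimensions where the density cannot be estimated. With a continuous frailty, additional variables reduce the cost of not knowing the margins until it vanishes from the rate.

The result has limits. The bounds match only for $d\ge A(\log n)^3$. The loss compares decisions, and we do not claim that the ratio of the volumes of $\hat D$ and $D$ tends to one. The chart uses $s$, $L$ and the type of frailty, and its sample splitting was chosen for the proof. Adaptation, numerical performance and non-exchangeable dependence remain to be studied.

## Appendix A. Proof of Theorem 2

Since the loss is at most one, we may take $n$ and $d$ large. Write

$$\varepsilon=n^{-s/(2s+1)}=n^{\gamma-1/2},\qquad e_d=\exp(-cd^{1/3}).$$

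The constants $c,C$ may change from line to line, and $\|\cdot\|_m$ is the $L^m$ norm of a random variable. The variables $V,\xi_j,Z_j,Y$ refer to a new observation. The symbols $P_w$ and $E_w$ integrate over this observation given $W=w$, with the learning sample fixed. We write $v=e^w$, and $\eta>0$ is a constant chosen small in terms of $L$ and $\kappa$.

### A.1. Preliminary bounds

Since $T(0)=1$, we have $|W|\le|\log\xi_1|+L|Z_1|$, so $W$ has exponential tails. A critical $w$ satisfies $P(w-1\le W\le w)\ge c$. Hence the critical values are bounded, and so is $w_0$ in case (D).

Given $W=w$, the density of $Z_j$ is

$$\mu_w=\sigma'\,v\,e^{G-vT}=\sigma'\,\frac{v\,e^{-vT}}{E(Ve^{-VT})} .$$

The denominator is at least $e^{-vT}E(V;V\le v)$. Therefore, for critical $w$,

$$\mu_w\le C\sigma',\qquad|\mu_w'|\le C(1+vT)\mu_w .\tag{A.1}$$

Let $\delta(z)=(1+|z|)N(z)^{-1/2}$ for $|z|\le z_n$, and $\delta(z)=|z|$ otherwise. Integration against the logistic density shows that $\delta(Z_j)$ and $N(Z_j)^{-1/2}$ have $L^{3/2}$ norms at most $Cn^{-1/2}$; here we use $\gamma\le1/6$. It also gives $E\delta(Z_j)^m\le C(\log n)^4n^{\gamma-1}$ for $2\le m\le3$. Thus $\|\delta(Z_j)\|_m\le C\varepsilon$ for some $m>2$. By Hölder's inequality,

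$$E\big[(1+\xi_j)\{\delta(Z_j)+N(Z_j)^{-1/2}\}\big]\le Cn^{-1/2},\qquad E\big[(1+\xi_j)^2\delta(Z_j)^2\big]\le C\varepsilon^2 .\tag{A.2}$$

By (A.1), these bounds also hold under $E_w$ for critical $w$.

Formula (3) can be rewritten as

$$S=\sum_j\zeta_j+\Phi_W(\Gamma),\qquad\Phi_w(x)=d\,q(\log(x/d))+\Psi(w-\log(x/d)).\tag{A.3}$$

Let $\mathcal T=\{|\Gamma/d-1|\le\eta\}$. We claim that

$$P(\mathcal T^c)+P\{\Psi(Y)<-\eta d\}+P\Big\{\Big|\sum_j\zeta_j-d\,g(W)\Big|>\eta d\Big\}\le Ce_d .\tag{A.4}$$

The first term is exponentially small. Since $p_d=e^\Psi/I_d$, the second is at most $P(|Y|>d)+2de^{-\eta d}/I_d$. For the third, $\ell_j$ is $2L$-Lipschitz, so $\|\zeta_j-E(\zeta_j\mid W)\|_m\le Cm$. The Marcinkiewicz–Zygmund inequality, applied given $W$, bounds the $L^m$ norm of the centered sum by $Cm^{3/2}\sqrt d$. Markov's inequality with $m=cd^{1/3}$ completes the proof of (A.4).

### A.2. Estimation errors

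**Lemma 5.** *For $|z|\le z_n$ and $m\ge2$, the variables $\log\hat T(z)-\log T(z)$ and $\hat G(z)-G(z)$ have $L^m$ norms at most $C_m\delta(z)$. The event $\mathcal A=\{\sup_{|z|\le z_n}|\log\hat T-\log T|\le1\}$ has probability at least $1-C/n$.*

**Proof.** Let $u=\sigma(z)$ and $\bar u=\min(u,1-u)$, so that $n\bar u\asymp N(z)\ge n^\gamma$. We have

$$K'(u)=-G'(z)/\chi(z)\le C(1+|z|),\qquad K(u)\{1-K(u)\}\le C(1+|z|)\bar u .$$

Let $\tilde K$ be the expectation of $\hat K$ given block 1. At a point where $H_{12}=u'$, the variable $n\hat H_{12}$ is binomial with parameters $n$ and $u'$. Chernoff's bound and Minkowski's inequality give

$$\|\tilde K(u)-K(u)\|_m\le\int_0^1\exp\Big\{-\frac{n(u-u')^2}{2m(\bar u+|u-u'|)}\Big\}K'(u')\,du'\le C_m(1+|z|)\sqrt{\bar u/n}.$$

Here the range $|u-u'|>\bar u/2$ contributes at most $\exp(-cn^\gamma/m)$. Given block 1, $n\hat K(u)$ is binomial with parameters $n$ and $\tilde K(u)$. Rosenthal's inequality then gives the same bound for $\hat K(u)-\tilde K(u)$.

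It follows that $\|1/\hat\chi(z)-1/\chi(z)\|_m\le C_m\delta(z)$. As $\chi,\hat\chi\le L$, this bound passes to $\hat\chi-\chi$ and to $\log\hat\chi-\log\chi$. The first claim follows from $\int_0^{|z|}\delta\le C\delta(z)$. The $L^m$ norm of $\int_{-z_n}^{z_n}|\hat\chi-\chi|$ is at most $C_mn^{-\gamma/2}\log n$, and Markov's inequality with large $m$ gives the second claim. □

The next lemma includes a plug-in property in the sense of Bickel and Ritov (2003): certain smooth averages of the error are of order $n^{-1/2}$.

**Lemma 6.** *There are random constants $c_j$, independent of the new observation and of block 6, such that $a_j=\hat J_j-J_j-c_j$ satisfies*

$$E\,a_j(Z_j)^2\le C\varepsilon^2,\qquad\|E_wa_j(Z_j)\|_2\le Cn^{-1/2}\quad\text{for critical }w .$$

*Moreover, $\sup_z\|\hat J_j'(z)\|_2\le C$.*

**Proof.** We drop the index $j$ on functions. Let $U_{(i)}=F(X_{(i)})$. By the mean value theorem,

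$$X_{(i+1)}-X_{(i)}=(U_{(i+1)}-U_{(i)})\,e^{-J(z_i^*)},\qquad U_{(i)}\le\sigma(z_i^*)\le U_{(i+1)} .$$

Multiplying the uniform spacings by an independent Gamma$(n+1)$ variable makes them independent standard exponentials (Pyke, 1965). Hence

$$\tilde J=J+c_j+\tau+\nu .$$

Here $\nu$ is constant on each cell, with independent, identically distributed, centered values of finite variance. On cell $i$, $\tau(z)=J(z_i^*)-J(z)$. The variable $\sigma^{-1}(U_{(i)})$ is distributed as the log-ratio of independent Gamma$(i)$ and Gamma$(n+1-i)$ variables. Since $J$ is Lipschitz,

$$\|\tau(z)\|_2\le C\min\{N(z)^{-1/2},\,|z|+\log n\}.$$

Write $a=a^{(1)}+a^{(2)}+a^{(3)}$ for the smoothing bias of $J$, the smoothed $\tau$ and the smoothed $\nu$. On a smoothing window, $N$ and $b$ vary by bounded factors, and each cell occupies a length at most $C/N$. Therefore, pointwise,

$$|a^{(1)}|\le Cb^s,\qquad\|a^{(2)}\|_2\le C\min(\delta,N^{-1/2}),\qquad\|a^{(3)}\|_2^2\le C\min\{1,(Nb)^{-1}\}\le Cb^{2s}.$$

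Since $Eb(Z_j)^{2s}\le\varepsilon^2E(\cosh Z_j)^{2s/(2s+1)}\le C\varepsilon^2$, the first claim follows from (A.2).

Now let $w$ be critical. By (A.2), $\|\int a^{(2)}\mu_w\|_2\le Cn^{-1/2}$. By Fubini's theorem and (A.1), $\int a^{(3)}\mu_w=\int\nu\mu^*$ for a deterministic $\mu^*$ with $|\mu^*|\le C\sigma'$. Each cell thus has weight at most $C/n$, and the variance of this integral is at most $C/n$.

By Taylor's formula and the vanishing moments of $k$, the bias $a^{(1)}(z)$ is an integral over $x\in[-1,1]$, against a fixed finite signed measure, of

$$b(z)^s\{J^{(s)}(z+xb(z))-J^{(s)}(z)\}.$$

Let $B(z)=J^{(s-1)}(z+xb(z))-J^{(s-1)}(z)$. Then $|B|\le Lb$. As $|b'|\le b$, the term in braces equals $B'(z)+O(b(z))$. An integration by parts, (A.1) and (A.2) give

$$\Big|\int a^{(1)}\mu_w\Big|\le C\int b^{s+1}(1+vT)\mu_w\le Cn^{-1/2},$$

because $b^{s+1}\le N^{-1/2}$. This proves the second claim.

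Finally, $\hat J'(z)=b^{-1}\int k_z(x)\tilde J(z+bx)\,dx$, where $k_z=-b'k-(1+b'x)k'$ is bounded and has integral zero. The bounds above give $\|\hat J'(z)\|_2\le C(1+N^{-1/2}/b+b^{s-1})$, which is bounded for $|z|\le\log n+1$. For larger $|z|$, the window lies inside an extreme cell and $\hat J'(z)=0$. □

The remaining coordinate errors are collected in

$$\rho_j=\mathbf 1_{\mathcal A}\Big\{\big|\hat\ell_j(\hat Z_j)-G(Z_j)-\hat J_j(Z_j)\big|+(1+\xi_j)\frac{|\hat T(\hat Z_j)-T_j|}{T_j+T(z_n)}\Big\}.$$

On $\mathcal A$, we have

$$|\hat\ell_j(\hat Z_j)-\ell_j(Z_j)-c_j-a_j(Z_j)|\le\rho_j,\qquad V|\hat T(\hat Z_j)-T_j|\le\max\{1,VT(z_n)\}\,\rho_j .\tag{A.5}$$

Also $T(z_n)\le1$. Since $P\{\xi_1<VT(z_n)\}=P(Z_1>z_n)$, we have $P\{VT(z_n)>1\}\le Cn^{\gamma-1}$.

**Lemma 7.** *Given the new observation and its frailty, $\|\rho_j\|_2\le C(1+\xi_j)\delta(Z_j)$. In case (C), $M_0=\sup|\hat p-p_d|$ satisfies $EM_0\le C\varepsilon$. In case (D), $E\min(|\hat w_0-w_0|,1)\le C(n^{-1/2}+e_d)$.*

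**Proof.** Fix $Z_j=z$ and write $\hat z$ for $\hat Z_j$. Suppose first that $|z|\le z_n$. Chernoff's bound gives $P(|\hat z-z|>x)\le2e^{-cN(z)x^2}$ for $x\le1$, and $|\hat z-z|\le2\log n$ always holds. Since $N(z)\ge n^\gamma$, we obtain

$$\|\hat z-z\|_m\le C_m\delta(z),\qquad Ee^{m|\hat z-z|}\le C_m,\qquad\|\delta(\hat z)\|_m\le C_m\delta(z).$$

If $|z|>z_n$, the first and third bounds are immediate.

Block 3 is independent of blocks 1, 2 and 4. Conditioning on $\hat z$ and using Lemmas 5 and 6, we see that $\hat G(\hat z)-G(z)$ and $\hat J_j(\hat z)-\hat J_j(z)$ have $L^2$ norms at most $C\delta(z)$.

For the last term of $\rho_j$, we work on $\mathcal A$ and distinguish three ranges.

* If $|z|\le z_n$, then $|\hat T(\hat z)/T(z)-1|\le|\log\hat T(\hat z)-\log T(z)|\,e^{1+L|\hat z-z|}$, and Hölder's inequality applies.
* If $z<-z_n$, then $\hat T(\hat z)\le eT(z)$.
* If $z>z_n$, then $\hat z$ is at least the value it would take at $z_n$. Hence $\hat T(\hat z)/T(z_n)$ is bounded in $L^2$.

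This proves the first claim.

On $\mathcal A\cap\{VT(z_n)\le1\}$, (A.5) gives $|\hat R/R-1|\le\sum_j\rho_j/\Gamma$. Apply Hölder's inequality with $\|1/\Gamma\|_6\le C/d$, $\|1+\xi_j\|_6\le C$ and $\|\delta(Z_j)\|_{3/2}\le Cn^{-1/2}$. This yields

$$E\min(|\hat Y-Y|,1)\le Cn^{-1/2}.\tag{A.6}$$

*Case (C).* The derivatives of $p_d$ obey the same bounds as those of $p$. The kernel estimator based on the true $Y_i$ thus has bias at most $Cb_0^{4s}$. After an integration by parts, its stochastic error is at most $C/b_0$ times the Kolmogorov distance of the sample. By (A.6), replacing the $Y_i$ by the $\hat Y_i$ costs at most $Cb_0^{-2}n^{-1/2}$ in expected supremum norm. All three terms are $O(\varepsilon)$.

*Case (D).* Call observation $i$ of block 5 bad if $|\hat Y_i-Y_i|>1/20$ or $|Y_i-W_i|>1/20$. The expected proportion of bad observations is $O(n^{-1/2}+e_d)$. Outside an event whose probability has this order, the proportion is at most $1/(8L)$, and at least $3n/(4L)$ observations have $W_i=w_0$.

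Then $|\tilde y-w_0|\le1/10$. A good observation enters the mean defining $\hat w_0$ if and only if $W_i=w_0$. Consequently $|\hat w_0-w_0|$ is at most $C/n$ times

$$\Big|\sum_{i:W_i=w_0}\{Y_i-W_i+E\log(\Gamma/d)\}\Big|+\sum_i\min(|\hat Y_i-Y_i|,1)+\sum_{i\text{ bad}}(1+|Y_i-W_i|).$$

The first sum has independent centered terms of bounded variance. The other two have expectation at most $Cn(n^{-1/2}+e_d)$. □

### A.3. The score near the control limit

We need the probability that $S$ lies within a random distance of $t$, where this distance depends on the same observation. We split the coordinates in two. The distance depends on one part, and an integration by parts, as in the density bounds of Malliavin calculus, is carried out in the other. Put $\Delta(w)=|d\,g(w)-t|/\sqrt d$.

**Lemma 8.** *Let $w$ be critical. There is a partition $\{1,\dots,d\}=B_1\cup B_2$ such that, if $M\in[0,\sqrt d]$ is a function of $(\xi_j)_{j\in B_1}$ only or of $(\xi_j)_{j\in B_2}$ only, then*

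$$P_w(|S-t|\le M,\ \mathcal T)\le\frac{C\,(E_wM^2)^{1/2}}{\sqrt d\,\{1+\Delta(w)\}^2}+Ce_d .\tag{A.7}$$

*In case (C), we also have, for all $x>0$,*

$$E\big[\{1+\Delta(W)\}^{-2};\,W\text{ critical}\big]\le\frac C{\sqrt d},\qquad P(|S-t|\le x,\ \mathcal T,\ W\text{ critical})\le\frac{Cx}d+Ce_d .\tag{A.8}$$

**Proof.** We first localize $\Phi_w$. In case (C), $p_d\ge\kappa/4$ on a fixed neighborhood of $w$, so $|\Psi'|\le C$ there. Let $\Phi^\circ(x)$ be the value of $\Phi_w$ at $x$ clipped to $[(1-\eta)d,(1+\eta)d]$.

In case (D), the other atoms are at distance at least $c$ from $w$. Their contribution to $e^{\Psi(Y)}$ is relatively exponentially small on $\mathcal T$, so that

$$\Phi_w(\Gamma)=\log P(W=w)+O(e^{-cd})\quad\text{on }\mathcal T.\tag{A.9}$$

We then let $\Phi^\circ$ be the constant $\log P(W=w)$.

In both cases $\Phi^\circ$ is $3\eta$-Lipschitz, is constant beyond $(1+\eta)d$, and satisfies $|\Phi^\circ(d)|\le C\log d$. Put $S^\circ=\sum_j\zeta_j+\Phi^\circ(\Gamma)$. After adding $Ce^{-cd}$ to $M$, it suffices to prove (A.7) for $S^\circ$, without $\mathcal T$ and with $M\le2\sqrt d$. By (A.1) and conditional independence,

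$$E_w\{S^\circ-d\,g(w)\}^4\le Cd^2 .\tag{A.10}$$

Let

$$\dot\zeta_j=\xi_j\,\partial\zeta_j/\partial\xi_j=-\xi_j-\ell_j'(Z_j)/\chi(Z_j).$$

Then $|\dot\zeta_j|\le\xi_j+C(1+|Z_j|)$, so these variables have uniformly exponential tails under $P_w$. The bounds $\psi(r)\ge ce^{-Cr}$ and $1-\psi(r)\ge c\min(r,1)$ give $|z|\le C\{1+T(z)+|\log T(z)|\}$. We may therefore differentiate $g$ under the expectation. It is of class $C^1$, and

$$\sum_jE_w\dot\zeta_j=-d\,g'(w).$$

This sum has bounded terms and modulus at least $\kappa d$. We can thus choose $B_1,B_2$ so that each partial sum has modulus at least $\kappa d/3$.

Let $B$ be the part on which $M$ does not depend, and let $\mathcal D=\sum_{j\in B}\xi_j\,\partial/\partial\xi_j$. Suppose that the partial sum over $B$ is positive; the other case is symmetric. We have $\mathcal DS^\circ\ge\sum_{j\in B}\dot\zeta_j-6\eta d$. For $\eta\le\kappa/72$, Bernstein's inequality gives

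$$E_w(\kappa d/6-\mathcal DS^\circ)_+\le Ce^{-cd}.$$

Let $\Xi$ be $S^\circ-t$ clipped to $[-M,M]$, plus $M$ if $d\,g(w)\le t$, and minus $M$ otherwise. Then $|\Xi|\le2M$, and $\mathcal D\Xi=\mathbf 1\{|S^\circ-t|\le M\}\,\mathcal DS^\circ$ almost everywhere. Integration by parts against the exponential density gives $E_w\mathcal D\Xi=E_w[\Xi\sum_{j\in B}(\xi_j-1)]$. Since $M$ is independent of this last sum, the Cauchy–Schwarz inequality yields

$$\frac{\kappa d}6\,P_w(|S^\circ-t|\le M)\le2\,(d\,E_wM^2)^{1/2}\,P_w(\Xi\ne0)^{1/2}+Ce^{-cd}.$$

If $\Xi\ne0$, then $|S^\circ-d\,g(w)|\ge\{\Delta(w)-2\}\sqrt d$. By (A.10), $P_w(\Xi\ne0)\le C\{1+\Delta(w)\}^{-4}$. This proves (A.7).

In case (C), the critical set is open and bounded, and $\kappa\le|g'|\le C$ on it. On each of its components, $g$ is monotone and varies by $2\kappa$. The number of components is therefore bounded. As $p\le L$, the law of $g(W)$ restricted to critical $W$ has a bounded density. This gives the first bound in (A.8).

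For $x\le\sqrt d$, the second bound follows from the first and (A.7). For $x>\sqrt d$, (A.10) gives $P_w(|S^\circ-t|\le x)\le C\min\{1,x^2/(d\,g(w)-t)^2\}$, which integrates to at most $Cx/d$. □

### A.4. End of the proof

The order used in Section 2 has no atoms. Given the first five blocks, $H(\hat D^c)$ is thus distributed as the $\lfloor\alpha(n+1)\rfloor$-th order statistic of $n$ uniform variables. This proves the statement on false alarms, and shows that $E|H(\hat D)-1+\alpha|\le Cn^{-1/2}$.

For any shift $\vartheta$, the regions $\hat D$ and $D'=\{\hat S\ge t+\vartheta\}$ are nested. Hence

$$H(\hat D\triangle D)\le|H(\hat D)-1+\alpha|+2H(D'\triangle D).$$

It remains to bound the probability of

$$\mathcal E=\{|S-t|\le|\hat S-S-\vartheta|\}\supset\{X\in D'\triangle D\}$$

for one shift $\vartheta$ independent of the new observation.

*Choice of the shift.* We take $\vartheta=\sum_jc_j$, except in case (D) when a critical value $w$ exists. In that case, let $\hat v=ve^{\hat w_0-w_0}$ and $\mathcal A'=\mathcal A\cap\{|\hat w_0-w_0|\le\eta\}$, and put

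$$A_j=\mathbf 1_{\mathcal A'}\big\{\log(\hat v/v)-\hat v\,\hat T(\hat Z_j)+vT_j+\hat\ell_j(\hat Z_j)-\ell_j(Z_j)-c_j\big\},$$

$$\vartheta=\sum_jc_j-\log P(W=w)+\sum_jE_wA_j .$$

Given $W=w$, (A.5) yields

$$|A_j|\le|a_j(Z_j)|+C\rho_j+C(1+\xi_j)\min(|\hat w_0-w_0|,1).$$

By (A.1), (A.2) and Lemmas 6 and 7,

$$E\Big(\sum_jE_wA_j^2\Big)^{1/2}\le C\sqrt d\,(\varepsilon+e_d).\tag{A.11}$$

*A good event.* Let $\mathcal G$ be the event on which the following conditions hold:

* none of the three events in (A.4) occurs;
* $\mathcal A$ occurs and $VT(z_n)\le1$;
* $\sum_j\{\rho_j+|a_j(Z_j)|\}\le\eta d$;
* in case (D), $|\hat w_0-w_0|\le\eta$ and $|\vartheta-\sum_jc_j|\le\eta d$.

We apply Markov's inequality, with second moments for the $a_j$ and first moments for the other terms. Since $\varepsilon^2\le n^{-1/2}$, we obtain $P(\mathcal G^c)\le C(r_{n,d}+e_d)$. On $\mathcal G$, (A.5) gives $d|\hat Y-Y|\le4\sum_j\rho_j$, and hence $|\hat Y-W|\le6\eta$.

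*Non-critical values.* On $\mathcal G$ we have $|\hat\Psi(\hat Y)|\le\eta d$. In case (C) this follows from the clipping, and in case (D) from the choice $m=V/v_0$. Hence $|\hat S-S-\vartheta|\le8\eta d$, while $|S-d\,g(W)|\le3\eta d$. If $11\eta<\kappa$, the event $\mathcal E\cap\mathcal G$ can occur only when $W$ is critical.

*Critical values in case (C).* On $\mathcal G\cap\{W=w\}$, both $Y$ and $\hat Y$ lie in the neighborhood where $p_d\ge\kappa/4$. Considering separately $M_0\le\kappa/8$ and $M_0>\kappa/8$, we obtain $|\hat\Psi(\hat Y)-\Psi(Y)|\le CM_0\log d+C|\hat Y-Y|$. Thus

$$|\hat S-S-\vartheta|\le\Big|\sum_ja_j(Z_j)\Big|+C\sum_j\rho_j+CM_0\log d\le M_1+M_2+M_3(w)+CM_0\log d,$$

where, for $i=1,2$,

$$M_i=\Big|\sum_{j\in B_i}\{a_j(Z_j)-E_wa_j(Z_j)\}\Big|+C\Big|\sum_{j\in B_i}(\rho_j-E_w\rho_j)\Big|,$$

$$M_3(w)=\Big|\sum_jE_wa_j(Z_j)\Big|+C\sum_jE_w\rho_j .$$

On $\mathcal E$, $|S-t|$ is at most four times one of these four terms. We treat them in turn.

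For $i=1,2$, conditional independence gives $E\,E_wM_i^2\le Cd\varepsilon^2$. The event $4M_i>\sqrt d$ therefore has probability at most $C\varepsilon^2$. Apply (A.7) to $\min(4M_i,\sqrt d)$ with the learning sample fixed, and integrate using (A.8). The contribution is at most $C(\varepsilon^2+\varepsilon/\sqrt d+e_d)$.

For fixed $w$, $M_3(w)$ is independent of the new observation. Lemmas 6 and 7, (A.2) and Minkowski's inequality give $\|M_3(w)\|_2\le Cd/\sqrt n$. As in Audibert and Tsybakov (2007), we integrate first over the learning sample and then over dyadic ranges of $|S-t|$. By (A.8), the contribution is at most

$$E\Big[\min\Big\{1,\frac{Cd^2}{n(S-t)^2}\Big\};\ \mathcal T,\ W\text{ critical}\Big]\le C\sum_{i\ge0}4^{-i}(2^in^{-1/2}+e_d)\le C(n^{-1/2}+e_d).$$

By (A.8) and Lemma 7, the last term contributes at most $C(\varepsilon d^{-1}\log d+e_d)$. This completes case (C).

*The critical value in case (D).* On $\mathcal G\cap\{W=w\}$, the minimum defining $\hat\Psi(\hat Y)$ is attained at $m=v/v_0$, provided that $\eta$ is small. Hence $\hat S=d\log\hat v-\hat v\hat R+\sum_j\hat\ell_j(\hat Z_j)$. By (A.3) and (A.9),

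$$\hat S-S-\vartheta=\sum_j(A_j-E_wA_j)+O(e^{-cd}).$$

Let $M_i=|\sum_{j\in B_i}(A_j-E_wA_j)|$. On $\mathcal E$, we have $|S-t|\le\max(3M_1,3M_2,Ce^{-cd})$. By (A.11), the event $3M_i>\sqrt d$ has probability at most $C(\varepsilon+e_d)$. By (A.7) and (A.11), the remaining contribution obeys the same bound. This completes the proof. □

## Appendix B. Proof of Theorem 3

The generator is now fixed, and constants may depend on it. We take $n$ and $d$ large. The letters $a,b,m,N,A,B$ receive new meanings. Let $w_\alpha$ be the $\alpha$-quantile of $W$, which is unique under our hypotheses. Put $Q=d^{-1/2}$ in case (C) and $Q=1$ in case (D).

### B.1. A family of margins

Given bounded smooth functions $l_j$ on $(0,\infty)$, set

$$X^{(j)}=-\int_0^{T_j}e^{-l_j(u)}\,du .$$

This vector has the prescribed copula, and $\ell_j=l_j\circ T$. Therefore

$$S=\Lambda(R)+N,\qquad\Lambda(r)=\log E(V^de^{-rV}),\qquad N=\sum_jl_j(T_j).$$

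The function $\Lambda$ is convex and strictly decreasing, and $\Lambda(de^{-y})=dy-d+\Psi(y)$. Hence $\Lambda(de^{-w})/d\to w-1$ for $w$ in the support of $W$. By (A.4), $\Lambda(R)/d\to W-1$ in probability. When $r/d$ stays in a compact subset of $(0,\infty)$,

$$c\le-\Lambda'(r)\le C,\qquad\text{and in case (C)}\quad-r\Lambda'(r)=d+O(1).\tag{B.1}$$

In case (C), this holds because $\Psi'=p_d'/p_d$ is locally bounded, uniformly in $d$. In case (D), $-\Lambda'\ge v_0$ everywhere. The upper bound follows from $-\Lambda'(r)\le2\{\Lambda(r/2)-\Lambda(r)\}/r$ and from $\Psi\ge-Cd$ on compact sets.

In the families used below, $\max_j\sup|l_j|\to0$ as $n\to\infty$. Each $l_j$ is either constant, or supported in $[1,2]$ with $s$ uniformly bounded derivatives. So Assumption 2 holds for large $L$.

At least one $l_j$ is constant, so $S$ has no atoms and $c_\alpha$ exists. Uniformly in $w$,

$$g(w)=w-1+o(1),\qquad g'(w)=1+\frac1d\sum_jE\{(1-\xi_j)\,l_j(\xi_je^{-w})\}=1+o(1),$$

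and $t/d=w_\alpha-1+o(1)$. So Assumption 3 holds for small $\kappa$, and all these laws belong to $\mathcal P_d^\varphi$.

### B.2. The term $n^{-1/2}$ in case (C)

Let $H_0$ correspond to $l_j=0$ for all $j$, and $H_1$ to $l_j=-x$ for all $j$, where $x=cn^{-1/2}$. Passing from $H_0$ to $H_1$ amounts to translating $W$ by $-x$. Since $p$ has finite Fisher information, their squared Hellinger distance is at most $Cx^2$, whatever $d$. For small $c$, the laws of the two learning samples are at total variation distance at most $1/2$.

On the negative orthant, both densities depend only on the $\ell^1$ norm. The regions $D_0$ and $D_1$ are obtained by bounding this norm by $r$ and by $e^xr$, where $\log(d/r)\to w_\alpha$. Since $p_d$ is bounded below near $w_\alpha$, we have $\int_{D_0\triangle D_1}\min(h_0,h_1)\ge cx$. The two losses of any fixed region thus add up to at least $cx$. The two risks of any estimator then add up to at least $cx/2$.

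### B.3. The term $Q\varepsilon$

We use a hypercube prior of Assouad's type.

*The prior.* Let $m=\lceil n^{1/(2s+1)}\rceil$, $b=1/m$ and $a=c_0b^s\asymp\varepsilon$. Divide $[1,2]$ into intervals $I_1,\dots,I_m$ of length $b$. Let $\beta$ be smooth, supported in $(0,1)$ and odd about $1/2$, with $\sup|\beta|=1$. Let $\beta_i$ be its copy on $I_i$, obtained by an affine change of the argument.

Let $A=\{1,\dots,\lfloor d/2\rfloor\}$ and let $B$ be its complement. With independent uniform signs $\omega_{ji}$, put

$$l_j=a\sum_i\omega_{ji}\beta_i\quad(j\in A),\qquad l_j=0\quad(j\in B).$$

We choose $c_0\le1$ so that $|u\,l_j'(u)|\le1/4$. We write $H_\omega$, $D_\omega$ and $S_\omega$ for the corresponding law, region and log-density.

Since $\beta$ is odd, the image of $I_i$ on the scale of $X^{(j)}$ does not depend on $\omega$. On this image, $T_j$ is one of two functions $T^\pm$ of $X^{(j)}$, according to the sign $\omega_{ji}$. They satisfy

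$$|T^+-T^-|\le Cab,\qquad|\beta_i(T^+)-\beta_i(T^-)|\le Ca .\tag{B.2}$$

Given $V=v$, the density of $X^{(j)}$ on the image is $f_\pm=v\exp\{-vT^\pm\pm a\beta_i(T^\pm)\}$. Outside the image it does not depend on $\omega_{ji}$. Changing this sign therefore gives a squared Hellinger distance at most

$$Cb\,ve^{-v}a^2(1+v)^2\le C/n,$$

uniformly in $v$. Given all the frailties, the two laws of column $j$ of the learning sample thus have densities $\mathsf L_\pm$ satisfying

$$\int\min(\mathsf L_+,\mathsf L_-)\ge c .\tag{B.3}$$

*A common control limit.* Define $\bar t$ by $E\alpha_\omega=\alpha$, where $\alpha_\omega=H_\omega(S_\omega<\bar t)$. Under the prior, $N$ is centered with variance at most $da^2$, given the $T_j$ and the frailty.

In case (C), $\bar t/d\to w_\alpha-1$, so $\bar t=\Lambda(\bar r)$ with $\bar r/d\to e^{-w_\alpha}$. In case (D), we have $P(W<w_\alpha)<\alpha<P(W\le w_\alpha)$. Given $W=w_\alpha$, (B.1) shows that $S=\Lambda(de^{-w_\alpha})+O_P(\sqrt d)$. Given any other atom, $S$ is at a distance of order $d$ from this value. Hence $\bar t=\Lambda(\bar r)$ with $\bar r=de^{-w_\alpha}+O(\sqrt d)$. In both cases, for a suitable $C$, the bounded set

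$$\mathcal W=\{w:|de^{-w}-\bar r|\le C\sqrt d\}\quad\text{satisfies}\quad P(W\in\mathcal W)\ge cQ .\tag{B.4}$$

Couple all the laws $H_\omega$ through the same $T_1,\dots,T_d$. Changing $\omega_{ji}$ changes $\alpha_\omega$ by at most $P(|S_\omega-\bar t|\le2a,\ T_j\in I_i)$. We claim that

$$P(|S_\omega-\bar t|\le2a,\ T_j\in I_i)\le CabQ/\sqrt d .\tag{B.5}$$

Write $R_A$ and $R_B$ for the sums of the $T_j$ over $A$ and $B$. In case (D), condition on $V$ and on the coordinates in $A$. Then $S_\omega$ decreases in $R_B$ with slope at least $v_0$ in modulus, and $R_B$ has density at most $CV/\sqrt d$. Since $E(V;T_j\in I_i)\le Cb$, (B.5) follows.

In case (C), condition on $T_j\in I_i$ and on the ratios $T_{j'}/(R-T_j)$, $j'\ne j$. These ratios are independent of $(V,T_j,R-T_j)$. The conditional density of $W$ is proportional to $\exp(w-T_je^w)p(w)$, and is bounded. Hence $\log(R-T_j)$ has a bounded conditional density.

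The event in (B.5) implies $|\Lambda(R)-\bar t|\le ad$. On this interval of values of $R$, (B.1) and the choice of $c_0$ show that the derivative of $S_\omega$ with respect to $\log(R-T_j)$ is at most $-d/2$. The conditional probability is therefore at most $Ca/d$. As $P(T_j\in I_i)\le b$, (B.5) follows again.

There are at most $d/b$ signs. The Efron–Stein inequality and (B.5) give

$$E\,H_\omega\big(D_\omega\triangle\{S_\omega\ge\bar t\}\big)=E|\alpha_\omega-\alpha|\le Ca\sqrt b\,Q .\tag{B.6}$$

*A posterior copy.* Reveal the learning sample, the new observation $X$ and all their frailties. Let $\omega'$ be a conditionally independent draw from the posterior law of $\omega$. Then $\omega$ and $\omega'$ are exchangeable given these data. Write $\iota(\omega)=\mathbf 1\{S_\omega(X)\ge\bar t\}$. For any estimator $\tilde D$,

$$P\big(\mathbf 1\{X\in\tilde D\}\ne\iota(\omega)\big)\ge\tfrac12P\{\iota(\omega)\ne\iota(\omega')\}.\tag{B.7}$$

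Condition on the frailties, with $W=w\in\mathcal W$. The likelihood factorizes over the pairs $(j,i)$. The objects attached to different coordinates, including their two rows of signs, are therefore independent. Let $T_j'$, $R_A'$ and $N'$ be computed from $X$ using $\omega'$.

The difference $N-N'$ is a sum of $|A|$ independent symmetric terms bounded by $2a$. By (B.2), term $j$ has modulus at least $a/2$ if, for some $i$, $|\beta_i(T^+(X^{(j)}))|\ge1/2$ and $\omega_{ji}\ne\omega_{ji}'$. By (B.3), this event has probability at least

$$c\sum_i\int_{\{|\beta_i(T^+)|\ge1/2\}}\min(f_+,f_-)\ge c .$$

The Paley–Zygmund inequality now shows that $|N-N'|\ge c\sqrt d\,a$ with probability at least $c$.

The difference $R_A-R_A'$ is a sum of independent symmetric terms bounded by $Cab$. By Chebyshev's inequality, for large $C$, the following bounds hold together with probability at least $c$:

$$|N-N'|\ge c\sqrt d\,a,\qquad|R_A-R_A'|\le C\sqrt d\,ab,\qquad|N|+|N'|+\big|R_A-|A|e^{-w}\big|\le C\sqrt d .$$

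Now $\iota(\omega)=1$ if and only if $R_B\le\Lambda^{-1}(\bar t-N)-R_A$, and the same holds for $\omega'$. On the event above, (B.1) shows that the two cut points are at least $c\sqrt d\,a$ apart, because $b$ is small. Both lie within $C\sqrt d$ of $|B|e^{-w}$. The Gamma variable $R_B$ is independent of them, and has density at least $c/\sqrt d$ on this range. With (B.4), we obtain

$$P\{\iota(\omega)\ne\iota(\omega')\}\ge caQ .$$

By (B.6) and (B.7), the Bayes risk is at least $caQ-Ca\sqrt b\,Q$, which is of order $\varepsilon Q$ for large $n$. Together with Section B.2, this proves the first statement.

### B.4. Estimation of the distribution

Keep the same prior, but draw $\omega'$ from the posterior given only the learning sample and its frailties. By exchangeability, any estimator satisfies

$$2E\,d_{TV}(\tilde H,H_\omega)\ge E\,d_{TV}(H_\omega,H_{\omega'}).$$

For a new observation $X$ from $H_\omega$, let

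$$\mathcal L=\sum_{j\in A}\sum_i(\omega_{ji}-\omega_{ji}')\,\beta_i(T^+(X^{(j)})).$$

This statistic is antisymmetric in $(\omega,\omega')$. Using $\{\mathcal L>0\}$ as a test gives

$$E\,d_{TV}(H_\omega,H_{\omega'})\ge P(\mathcal L>0)-P(\mathcal L<0).$$

Condition on the frailties, with $W$ in a fixed compact set. The terms of $\mathcal L$ indexed by $j$ are independent and bounded by $2$. Term $j$ has mean

$$\sum_iP(\omega_{ji}\ne\omega_{ji}')\int\beta_i(T^+)(f_+-f_-).$$

Each probability is at least $c$, by (B.3). By (B.2), $f_+-f_-=f_-\{2a\beta_i(T^+)+O(a^2+ab)\}$, so each integral is at least $cab$ for large $n$. Thus $\mathcal L$ has mean at least $cda$ and variance at most $4d$.

If $d\varepsilon^2\to\infty$, Chebyshev's inequality shows that $\mathcal L>0$ with conditional probability tending to one. The compact set is arbitrary, so $E\,d_{TV}(H_\omega,H_{\omega'})\to1$. This proves the second statement. □
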